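\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cto}{\overset{c}{\Rightarrow}}
\newcommand{\sto}{\overset{st}{\Rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Optimal approximation of the maximum likelihood estimator of drift parameters in a multidimensional diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptic diffusion $dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t$ is sampled with step $\Delta_n=T/n$ on a fixed interval $[0,T]$. The Euler estimator of $\theta$ is known to differ from the continuous-observation maximum likelihood estimator $\hat\theta$ by a mixed normal error of order $\sqrt{\Delta_n}$. We find the smallest asymptotic error that any estimator can have and give an explicit estimator that attains it. Its covariance matrix retains only the part of the Euler covariance that comes from the curls of the fields $(\nu\nu^T)^{-1}\partial\mu/\partial\theta_j$. On the event that this part vanishes, the rate improves to $\Delta_n$, again with an optimal mixed normal limit. The lower bounds follow from limit theorems that hold conditionally on the data, and the rates cannot be improved by adaptive sampling. The exact discrete-observation maximum likelihood estimator has the same limits.
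\end{abstract}

\section{Introduction}
Consider a diffusion $X$ that stays in an open convex set $E\subseteq\R^k$, $k\ge1$, and solves
\begin{align}\label{sde}
dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t,\qquad X_0=x_0,\qquad 0\le t\le T.
\end{align}
Here $W$ is a $k$-dimensional Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. The point $x_0$ and the diffusion matrix $S=\nu\nu^T$ are known. The parameter ranges over an open set $\Theta\subseteq\R^d$, and its true value is $\theta_0$.

The horizon $T$ is fixed, and $X$ is recorded at the times $t_i=i\Delta_n$, $\Delta_n=T/n$. Then $\theta_0$ cannot be estimated consistently, and the natural target is the maximum likelihood estimator (MLE) $\hat\theta$ that the whole path would give. Let $\overline\theta_n$ be the approximate maximum likelihood estimator (AMLE) derived from the Euler scheme. For $k=1$, the order of $\overline\theta_n-\hat\theta$ was studied in \cite{huz} and its limit law in \cite{lh}. For $k\geq2$, Huzak, Lubura Strunjak and Vlahek \v Strok \cite{hlv} proved the stable convergence
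\begin{align}\label{old}
\Delta_n^{-1/2}(\overline\theta_n-\hat\theta)\sto MN(0,H^{-1}\Sigma H^{-1}),
\end{align}
where $H$ is the Hessian of the continuous log-likelihood at $\hat\theta$ and $\Sigma$ is given in \eqref{cov} below.

We improve \eqref{old} to the best possible limit. For an explicit estimator $\tilde\theta_n$, built from the polygonal interpolation of the data, we prove the following.
\begin{itemize}
\item The limit \eqref{old} holds with $\Sigma$ replaced by a matrix $\Gamma\le\Sigma$. The assumptions are weaker than in \cite{hlv}, and \eqref{old} itself is a consequence.
\item For smoother coefficients, the error on the event $\{\Gamma=0\}$ is of order $\Delta_n$ and has an explicit mixed normal limit.
\item In both cases the normalized error of every other estimator is asymptotically this limit plus a shift determined by the data. So no estimator has smaller asymptotic risk for a bowl-shaped loss.
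\item At both scales $\tilde\theta_n$ is equivalent to the maximizer of the exact likelihood of the discrete sample.
\end{itemize}

Several ingredients have a history. For scalar diffusions, trapezoidal and Stratonovich discretizations of the likelihood are known to improve the order of the error \cite{mb,mpr,bis}. The representation of the exact likelihood by bridges is used in \cite{dcfz}. The dependence of $\hat\theta$ on the L\'evy area was studied in \cite{dfm}. When the driving Brownian motion is sampled, the obstruction caused by the L\'evy area and the idea of efficiency conditional on the sample go back to \cite{cc,clark}; see also \cite{cg}. The constant $1/12$ for the trapezoidal rule, with its $L^2$-optimality for Brownian motion, appears in \cite{alt}. Exact and approximate likelihoods of multidimensional diffusions were recently compared in \cite{ngu}, for $T\to\infty$ and with $\theta_0$ as the target. As far as we know, the limit laws for $\tilde\theta_n$ and for the exact estimator, and the lower bounds, are new. Their proofs must condition on samples of $X$ rather than of $W$, and must work at the anticipating point $\hat\theta$.

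Section 2 collects definitions and auxiliary facts, and Section 3 introduces the estimator. The results are stated in Section 4 and proved in Section 5. Section 6 treats the Heston model. The technical lemmas are proved in the Appendix.

\section{Preliminaries}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean scalar product and norm, which for matrices are the Frobenius ones. The norm of $L^p(\PP)$ is $\norm{\cdot}_p$. The symbol $\nabla$ refers to derivatives in $x$, and $D$, $\partial_j$ to derivatives in $\theta$. Positive constants $C,c$ may change from line to line. Put
\[
X_i=X_{t_i},\qquad \delta_i=X_i-X_{i-1},\qquad \E_{i-1}=\E[\,\cdot\,|\mathcal F_{t_{i-1}}].
\]
Let $\mathcal X$ be the completed $\sigma$-algebra of the path, and $\mathcal G_n=\sigma(X_i:0\le i\le n)$. For every integrable $\mathcal X$-measurable $U$ and all $\sigma$-algebras $\mathcal H_n\supseteq\mathcal G_n$,
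\begin{align}\label{dense}
\E[U|\mathcal H_n]\to U\quad\text{in }L^1.
\end{align}
For a bounded continuous functional of the path this follows by polygonal interpolation, and such functionals are dense in $L^1$.

We allow a competing estimator some extra observations. A sequence $(\mathcal H_n)$ is \emph{admissible} if
\[
\mathcal H_n=\mathcal G_n\vee\sigma(X_{\tau_1},\dots,X_{\tau_{m_n}}),
\]
where $m_n=o(n)$ is nonrandom and each $\tau_j\in[0,T]$ is a Borel function of the grid values and of $X_{\tau_1},\dots,X_{\tau_{j-1}}$. The times $\tau_j$ need not increase. The basic case is $\mathcal H_n=\mathcal G_n$.

Let $Z_n$ be random vectors and $\Xi$ a positive semidefinite random matrix, all $\mathcal X$-measurable. We say that $Z_n$ converges \emph{conditionally}, and write $Z_n\cto MN(0,\Xi)$, if
\begin{align}\label{cond}
\E\Bigl[U\bigl(e^{\mathrm i\ip{u}{Z_n}}-e^{-\frac12\ip{\Xi u}{u}}\bigr)\Bigm|\mathcal H_n\Bigr]\to0\quad\text{in }L^1
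\end{align}
for every vector $u$, bounded random variable $U$ and admissible $(\mathcal H_n)$. One may replace $U$ by $\E[U|\mathcal X]$, so by \eqref{dense} it suffices to check $U=1$. With an unconditional expectation, \eqref{cond} is the weaker notion of stable convergence to a mixed normal law, written $Z_n\sto MN(0,\Xi)$. Neither notion is affected by adding $o_\PP(1)$ to $Z_n$. Convergence \emph{on an event} means that $Z_n$ and $\Xi$ are set to zero outside it.

\begin{lemma}\label{subst}
Let $Z_n(\theta)$ and $\Xi(\theta)$ be continuous $\mathcal X$-measurable random fields on $\Theta$, with $(Z_n)$ asymptotically equicontinuous in probability on compact sets. Suppose that for each $\theta$, $Z_n(\theta)$ converges conditionally (respectively, stably) to $MN(0,\Xi(\theta))$. Then, for every $\mathcal X$-measurable random point $\vartheta\in\Theta$ and matrix $P$, $PZ_n(\vartheta)$ converges in the same sense to $MN(0,P\Xi(\vartheta)P^T)$.
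\end{lemma}

A function $L\geq0$ is \emph{bowl-shaped} if its sublevel sets $\{L\le t\}$ are closed, convex and symmetric. Throughout, $Z$ is a standard normal vector independent of $\mathcal F$.

\begin{lemma}\label{conv}
Let $Z_n\cto MN(0,\Xi)$, let $(\mathcal H_n)$ be admissible, let $\beta_n$ be $\mathcal H_n$-measurable, and let $B\in\mathcal X$.
\begin{itemize}
\item[(i)] $\E[\one_BL(Z_n+\beta_n)]-\E[\one_BL(\sqrt\Xi Z+\beta_n)]\to0$ for bounded Lipschitz $L$.
\item[(ii)] $\liminf_n\E[\one_BL(Z_n+\beta_n)]\ge\E[\one_BL(\sqrt\Xi Z)]$ for bowl-shaped $L$.
\item[(iii)] $\one_B(Z_n+\beta_n)$ converges in law to $\one_B\sqrt\Xi Z$ if and only if $\one_B\beta_n\overset{\PP}{\to}0$.
\end{itemize}
\end{lemma}

We say that a family of continuous random fields $Y$ on $\Theta$ \emph{satisfies (L)} if, for every compact cube $Q\subset\Theta$ and every $p<\infty$, there is one constant $C$ for the whole family such that
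\[
\norm{Y(\theta)}_p\le C,\qquad \norm{Y(\theta)-Y(\theta')}_p\le C|\theta-\theta'|,\qquad\theta,\theta'\in Q.
\]
The first assertion of the next lemma is Kolmogorov's criterion \cite[Theorem 1.4.1]{kun}. The second follows from the first by using a finite net.

\begin{lemma}\label{kolm}
If $(Y_n)$ satisfies (L), its $\frac12$-H\"older norms on each cube are bounded in every $L^p$. If also $Y_n(\theta)\overset{\PP}{\to}0$ for each $\theta$, then the supremum of $|Y_n|$ over any compact set tends to zero in every $L^p$.
\end{lemma}

We use the following special case of \cite[Theorem 3-2]{jac}.

\begin{theorem}\label{jacod}
Let $\chi_i^n$ be square-integrable vector It\^o integrals with respect to $W$ over $[t_{i-1},t_i]$, with $\E_{i-1}[\chi_i^n(W_{t_i}-W_{t_{i-1}})^T]=0$ and $\sum_i\E|\chi_i^n|^4\to0$. If $\sum_{t_i\le t}\E_{i-1}[\chi_i^n(\chi_i^n)^T]\overset{\PP}{\to}\Xi_t$ for all $t$, with $(\Xi_t)$ continuous, then $\sum_i\chi_i^n\sto MN(0,\Xi_T)$.
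\end{theorem}

Finally, we need two facts on transition laws.

\begin{theorem}\label{heat}
Consider a diffusion on $\R^k$ with drift $b\in C^1$ and invertible diffusion coefficient $\nu\in C^2$, such that $b=0$ and $\nu=I$ outside a compact set. Let $0<t\le T$.
\begin{itemize}
\item[(i)] There is a transition density, and
\[
C^{-1}t^{-k/2}e^{-C|y-x|^2/t}\le p(t,x,y)\le Ct^{-k/2}e^{-c|y-x|^2/t},
\]
with constants depending only on $k$, $T$, $\nu$ and $\sup|b|$.
\item[(ii)] The total variation distance between $p(t,x,y)\,dy$ and $N(x,tS(x))$ is at most $Ct^{1/3}$, uniformly in $x$.
\end{itemize}
\end{theorem}
Part (i) is the bounded-drift case of \cite[Theorem 1.2]{mpz}. For $x$ in a ball, part (ii) follows from \cite[Theorem 2.1]{bpp}. For $x$ outside a large ball, the process equals $x+W$ up to time $t$ with probability $1-O(t)$.

\section{Estimation method}
Define
\[
G(x,\theta)=S^{-1}(x)\mu(x,\theta),\qquad V=\tfrac12\ip{G}{SG}+\tfrac12\Tr[S\nabla G].
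\]
The continuous log-likelihood and its Euler version are
\begin{align*}
\ell(\theta)&=\int_0^T\ip{G(X_s,\theta)}{dX_s}-\frac12\int_0^T\ip{G}{SG}(X_s,\theta)\,ds,\\
\ell_n(\theta)&=\sum_{i=1}^n\ip{G(X_{i-1},\theta)}{\delta_i}-\frac{\Delta_n}2\sum_{i=1}^n\ip{G}{SG}(X_{i-1},\theta).
\end{align*}
In Stratonovich form, $\ell=\int_0^T\ip{G}{\circ\, dX_s}-\int_0^TV\,ds$. We integrate $G$ along the polygon through the observations, which lies in $E$ by convexity, and we apply the trapezoidal rule to $V$:
\begin{align}\label{new}
\tilde\ell_n(\theta)={}&\sum_{i=1}^n\int_0^1\ip{G(X_{i-1}+z\delta_i,\theta)}{\delta_i}\,dz\notag\\
&-\frac{\Delta_n}2\sum_{i=1}^n\bigl(V(X_{i-1},\theta)+V(X_i,\theta)\bigr).
\end{align}
Fix a compact set $K\subset\Theta$. Let $\hat\theta$, $\overline\theta_n$ and $\tilde\theta_n$ maximize $\ell$, $\ell_n$ and $\tilde\ell_n$ over $K$, with ties broken by a fixed Borel rule. We call $\tilde\theta_n$ the \emph{polygonal AMLE}. It is $\mathcal G_n$-measurable.

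\section{Assumptions and main theorems}
The first two assumptions are always in force. The third is needed only at the scale $\Delta_n$.
\begin{itemize}
\item[{\bf B1}] $S\in C^2(E)$, and $S(x)$ is positive definite for each $x\in E$.
\item[{\bf B2}] The derivatives $\nabla^rD^m\mu$ exist and are continuous on $E\times\Theta$ for $r\le1$, $m\le3$, and for $r\le2$, $m\le1$.
\item[{\bf B3}] $S\in C^3(E)$, and $\nabla^rD^m\mu$ exist and are continuous for $r\le3$, $m\le2$.
\end{itemize}
Under (B1--2), $\ell$ has a $C^2$ version (see Section 5), and we always use it. Put $H=D^2\ell(\hat\theta)$. Let $\Omega_0$ be the event that $\hat\theta$ is the only maximizer of $\ell$ on $K$, that it is an interior point of $K$, and that $H$ is negative definite.

For $j=1,\dots,d$ let
\[
g_j=\partial_jG,\qquad M_j=\nu^T(\nabla g_j)\nu,\qquad A_j=\tfrac12(M_j-M_j^T),\qquad h_j=\nu^T\nabla\partial_jV,
\]
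and define
\begin{align}\label{cov}
\Sigma_{jl}(\theta)&=\frac12\int_0^T\ip{M_j}{M_l}(X_s,\theta)\,ds,\notag\\
\Gamma_{jl}(\theta)&=\frac12\int_0^T\ip{A_j}{A_l}(X_s,\theta)\,ds,\\
\Lambda_{jl}(\theta)&=\frac1{12}\int_0^T\ip{h_j}{h_l}(X_s,\theta)\,ds.\notag
\end{align}
Without an argument, these matrices are evaluated at $\hat\theta$. The matrix $\Sigma$ is that of \cite{hlv}. Symmetric and antisymmetric matrices are orthogonal, so $\Sigma-\Gamma$ is the Gram matrix of the symmetric parts $M_j-A_j$, and $\Gamma\le\Sigma$. Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$, and let
\[
\Omega_1=\Omega_0\cap\{\Gamma=0\}.
\]
If every $g_j(\cdot,\theta)$ is a gradient, and in particular if $k=1$, then $\Omega_1=\Omega_0$.

We begin with the error in the score, $\varepsilon_n=D\ell(\hat\theta)-D\tilde\ell_n(\hat\theta)$.

\begin{theorem}\label{score}
Under (B1--2), $\Delta_n^{-1/2}\varepsilon_n\cto MN(0,\Gamma)$ and
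\[
\Delta_n^{-1/2}\bigl(\varepsilon_n,\;D\tilde\ell_n(\hat\theta)-D\ell_n(\hat\theta)\bigr)\sto MN\bigl(0,\diag(\Gamma,\Sigma-\Gamma)\bigr).
\]
Under (B1--3),
\[
\bigl(\Delta_n^{-1/2}\varepsilon_n,\;\Delta_n^{-1}\Pi\varepsilon_n\bigr)\cto MN\bigl(0,\diag(\Gamma,\Pi\Lambda\Pi)\bigr).
\]
\end{theorem}

Two lemmas carry this over to the estimators.

\begin{lemma}\label{unif}
Under (B1--2), $\norm{\ell_n-\ell}_{C^2(K)}+\norm{\tilde\ell_n-\ell}_{C^2(K)}\overset{\PP}{\to}0$.
\end{lemma}

\begin{lemma}\label{argmax}
Let $\mathcal L_n$ be random functions of class $C^2$ near $K$ with $\norm{\mathcal L_n-\ell}_{C^2(K)}\overset{\PP}{\to}0$. Let $\vartheta_n\in K$ satisfy $\mathcal L_n(\vartheta_n)\ge\max_K\mathcal L_n-\eta_n$, where $\eta_n\overset{\PP}{\to}0$. Then, on $\Omega_0$,
\[
\vartheta_n-\hat\theta=(H^{-1}+o_\PP(1))\bigl(D\ell(\hat\theta)-D\mathcal L_n(\hat\theta)\bigr)+O_\PP(\sqrt{\eta_n}).
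\]
On $\Omega_0$, critical points of $\mathcal L_n$ that converge to $\hat\theta$ in probability equal the maximizer of $\mathcal L_n$ on $K$, except on events of vanishing probability.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Assume (B1--2). On $\Omega_0$,
\[
\Delta_n^{-1/2}(\tilde\theta_n-\hat\theta)\cto MN(0,H^{-1}\Gamma H^{-1}),
\]
and
\begin{align}\label{joint}
\frac1{\sqrt{\Delta_n}}\begin{bmatrix}\tilde\theta_n-\hat\theta\\ \overline\theta_n-\tilde\theta_n\end{bmatrix}\sto MN\left(0,\begin{bmatrix}H^{-1}\Gamma H^{-1}&0\\0&H^{-1}(\Sigma-\Gamma)H^{-1}\end{bmatrix}\right).
\end{align}
\item[(ii)] Assume (B1--3). On $\Omega_1$,
\[
\Delta_n^{-1}(\tilde\theta_n-\hat\theta)\cto MN(0,H^{-1}\Lambda H^{-1}).
\]
\end{itemize}
\end{theorem}

\begin{remark}\upshape
Theorem \ref{main}(i) contains the main theorem of \cite{hlv}. Assumptions (A1--5) of that paper, which require $d+3$ derivatives in $\theta$, imply (B1--2). Its assumption (A6) gives a unique nondegenerate maximizer of $\ell$ on $\Theta$. The event that this point is interior to $K$ is contained in $\Omega_0$, and its probability tends to one as $K$ exhausts $\Theta$. On this event, Lemma \ref{argmax} identifies the AMLE of \cite{hlv} with $\overline\theta_n$. Adding the two components in \eqref{joint} gives \eqref{old}.
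\end{remark}

Both limits in Theorem \ref{main} are optimal. In the next two theorems, $(\Omega_*,\gamma_n,\Xi)$ stands for either of the triples
\begin{align*}
&(\Omega_0,\ \sqrt{\Delta_n},\ H^{-1}\Gamma H^{-1})&&\text{under (B1--2)},\\
&(\Omega_1,\ \Delta_n,\ H^{-1}\Lambda H^{-1})&&\text{under (B1--3)}.
\end{align*}

\begin{theorem}\label{opt}
Let $B\in\mathcal X$, $B\subseteq\Omega_*$.
\begin{itemize}
\item[(i)] Let $(\mathcal H_n)$ be admissible and let $\vartheta_n$ be any $\mathcal H_n$-measurable estimators. For every bowl-shaped $L$,
\[
\liminf_{n}\E\bigl[\one_BL\bigl(\gamma_n^{-1}(\vartheta_n-\hat\theta)\bigr)\bigr]\ge\E\bigl[\one_BL(\sqrt\Xi Z)\bigr].
\]
The estimator $\tilde\theta_n$ attains this bound for all bounded continuous $L$. Moreover, $\gamma_n^{-1}(\vartheta_n-\hat\theta)$ converges in law to $\sqrt\Xi Z$ on $B$ if and only if $\vartheta_n-\tilde\theta_n=o_\PP(\gamma_n)$ on $B$.
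\item[(ii)] Let $\vartheta_m$ be a Borel function of $m$ observations of $X$, each taken at a time in $[0,T]$ that is a Borel function of the previous observations. If $\vartheta_m-\hat\theta=o_\PP(\gamma_m)$ on $B$, then $\Xi=0$ a.s.\ on $B$.
\end{itemize}
\end{theorem}

Thus the best rate from $n$ observations is exactly $n^{-1/2}$ on $\Omega_0\cap\{\Gamma\ne0\}$ and exactly $n^{-1}$ on $\Omega_1\cap\{\Lambda\neq0\}$. No rate is claimed where $\Gamma=\Lambda=0$; for Brownian motion with constant drift, for instance, $\tilde\theta_n=\hat\theta$. By \eqref{joint}, the Euler AMLE attains the bound at the scale $\sqrt{\Delta_n}$ only where all the matrices $\nabla g_j(\cdot,\hat\theta)$ are antisymmetric along the whole path.

The last result concerns the exact likelihood, so we assume that it is defined.
\begin{itemize}
\item[{\bf B4}] For $\theta\in K$, the solution of \eqref{sde} stays in $E$ from every starting point, and it has a Borel transition density $p_\theta(t,x,y)$ that is continuous in $\theta\in K$.
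\end{itemize}

\begin{theorem}\label{exact}
Assume also (B4), and let $\theta_n^*$ be a $\mathcal G_n$-measurable maximizer over $K$ of $\ell_n^*(\theta)=\sum_i\log p_\theta(\Delta_n,X_{i-1},X_i)$. Then, on $\Omega_*$,
\[
\theta_n^*-\tilde\theta_n=o_\PP(\gamma_n),\qquad \gamma_n^{-1}(\theta_n^*-\hat\theta)\cto MN(0,\Xi).
\]
\end{theorem}

\section{Proofs}
We first reduce to bounded coefficients. The contrasts and the matrices \eqref{cov} depend on $\nu$ only through $S$. After replacing $W$ by the Brownian motion $\int(S^{-1/2}\nu)(X)\,dW$, we may take $\nu=S^{1/2}$, which is as smooth as $S$.

Let $O\ni x_0$ be a bounded open convex set with closure in $E$. Choose $\phi\in C_c^\infty(E)$ with $0\le\phi\le1$ and $\phi=1$ near the closure of $O$, and set
\[
G'=\phi G,\qquad S'=\phi S+(1-\phi)I,\qquad\mu'=S'G'.
\]
This \emph{truncated model} on $\R^k$ inherits (B1--2), and also (B3) when that holds. Its solution $X'$, driven by the same $W$, equals $X$ on the event $\Omega_O=\{X_t\in O\text{ for all }t\le T\}$. On that event the three contrasts of Section 3, and all objects built from them, agree in the two models. Also $\PP(\Omega_O)\to1$ as $O$ exhausts $E$.

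The $L^1$-norm in \eqref{cond} is the supremum of $|\E[\eta\, U(\cdots)]|$ over Borel functions $\eta$ of the observations with $|\eta|\le1$. Apply the same sampling rule and the same function, extended arbitrarily outside $E$, to $X'$. This changes the expectation by at most $4\norm{U}_\infty\PP(\Omega_O^c)$. So conditional convergence passes from the truncated models to the original one, as do stable convergence and convergence in probability. \emph{Unless stated otherwise, we work in a truncated model and drop the primes.} We write $\mu_0=\mu(\cdot,\theta_0)$.

By the stochastic Fubini theorem, the It\^o integrals of $D^mG$, $m\le3$, over any fixed time interval are the weak $\theta$-derivatives of the It\^o integral of $G$. They belong a.s.\ to $L^p_{\rm loc}(\Theta)$ for every $p$, and they are continuous in probability. The Sobolev embedding therefore gives $C^2$ versions of that integral and of $\ell$, with derivatives obtained under the integral sign.

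Next we introduce the one-step errors. For a vector field $g$ and scalar functions $f,v$, put $F=(g,f)$ and
\begin{align*}
e_i(F)&=\int_{t_{i-1}}^{t_i}\ip{g(X_s)-g(X_{i-1})}{dX_s}-\int_{t_{i-1}}^{t_i}\bigl(f(X_s)-f(X_{i-1})\bigr)ds,\\
w_i(g)&=\int_{t_{i-1}}^{t_i}\ip{g(X_s)}{dX_s}+\frac12\int_{t_{i-1}}^{t_i}\Tr[S\nabla g](X_s)\,ds\\
&\quad-\int_0^1\ip{g(X_{i-1}+z\delta_i)}{\delta_i}\,dz,\\
q_i(v)&=\frac{\Delta_n}2\bigl(v(X_{i-1})+v(X_i)\bigr)-\int_{t_{i-1}}^{t_i}v(X_s)\,ds,\\
\tilde e_i(F)&=w_i(g)+q_i\bigl(f+\tfrac12\Tr[S\nabla g]\bigr).
\end{align*}
These expressions are linear in their arguments. With $F_\theta=(G,\frac12\ip{G}{SG})(\cdot,\theta)$ we have, for $m\le2$,
\begin{align}\label{sum}
D^m(\ell-\ell_n)(\theta)=\sum_ie_i(D^mF_\theta),\qquad D^m(\ell-\tilde\ell_n)(\theta)=\sum_i\tilde e_i(D^mF_\theta).
\end{align}
For $g\in C^3$, let $g^{[i]}$ be its cubic Taylor polynomial at $X_{i-1}$, and put $r_i(g)=w_i(g-g^{[i]})$. Let $\bar t_i=(t_{i-1}+t_i)/2$. For a matrix function $M$ and a vector function $h$, define
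\begin{align*}
\xi_i(M)&=\int_{t_{i-1}}^{t_i}\ip{M(X_{i-1})(W_s-W_{t_{i-1}})}{dW_s},\\
\zeta_i(h)&=\int_{t_{i-1}}^{t_i}(s-\bar t_i)\ip{h(X_{i-1})}{dW_s}.
\end{align*}
By It\^o's isometry,
\begin{align}\label{iso}
\E_{i-1}[\xi_i(M)^2]=\frac{\Delta_n^2}2|M(X_{i-1})|^2,\qquad\E_{i-1}[\zeta_i(h)^2]=\frac{\Delta_n^3}{12}|h(X_{i-1})|^2,
\end{align}
and under $\E_{i-1}$ the variable $\xi_i(M)$ is orthogonal to $\zeta_i(h)$ and to $W_{t_i}-W_{t_{i-1}}$.

The proofs rest on three lemmas.

\begin{lemma}\label{step}
For functions $F=(g,f)$ supported in a fixed compact set, the following hold uniformly in $i$, for every $p<\infty$.
\begin{itemize}
\item[(a)] $\norm{e_i(F)}_p+\norm{\tilde e_i(F)}_p\le C\Delta_n\norm F_{C^1}$.
\item[(b)] For $r=1,2$, $|\E_{i-1}e_i(F)|+|\E_{i-1}\tilde e_i(F)|=o(\Delta_n^{(r+1)/2})$. The bound is nonrandom and uniform over $F$ in a compact subset of $C^r$.
\item[(c)] If $F\in C^2$, $M=\nu^T(\nabla g)\nu$ and $A=\frac12(M-M^T)$, then
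\[
\norm{e_i(F)-\xi_i(M)}_2+\norm{\tilde e_i(F)-\xi_i(A)}_2=O(\Delta_n^{3/2}).
\]
\item[(d)] $\norm{r_i(g)}_p\le C\Delta_n^2\norm g_{C^3}$, and $\norm{r_i(g)}_p=o(\Delta_n^2)$ for fixed $g\in C^3$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{cclt}
Let $A$ and $h$ be bounded and continuous, with $A(x)$ antisymmetric. Put $\chi_i=\Delta_n^{-1/2}\xi_i(A)+\Delta_n^{-1}\zeta_i(h)$. Then $\E[\sum_i\chi_i|\mathcal G_n]\to0$ in $L^2$, and
\[
\sum_i\chi_i\cto MN(0,\sigma^2),\qquad\sigma^2=\int_0^T\Bigl(\frac12|A|^2+\frac1{12}|h|^2\Bigr)(X_s)\,ds.
\]
\end{lemma}

The third lemma is an elementary form of the true roughness property of \cite{fs}. Its exceptional set does not depend on $\psi$, so it can be used at the random point $\hat\theta$.

\begin{lemma}\label{rough}
Almost surely, every $\psi\in C^1(\R^k)$ with $\psi(X_t)=0$ for all $t\le T$ also satisfies $\nabla\psi(X_t)=0$ for all $t\le T$.
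\end{lemma}

\begin{proof}[Proof of Lemma \ref{unif}]
For $m\le2$, the map $\theta\mapsto D^mF_\theta$ is locally Lipschitz with values in $C^1$. By linearity, Lemma \ref{step}(a) and Burkholder's inequality, the fields
\begin{align}\label{mart}
\theta\mapsto\Delta_n^{-1/2}\sum_i(\tilde e_i-\E_{i-1}\tilde e_i)(D^mF_\theta)
\end{align}
satisfy (L). By Lemma \ref{step}(b) with $r=1$, the sum of the conditional means tends to zero uniformly on compact sets. Now \eqref{sum} and Lemma \ref{kolm} give
\begin{align}\label{L1}
\E\norm{\ell-\tilde\ell_n}_{C^2(K')}\to0\qquad\text{for every compact }K'\subset\Theta.
\end{align}
The same argument applies to $e_i$ and $\ell_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{score}]
Let $Z_n^{(1)}=\Delta_n^{-1/2}D(\ell-\tilde\ell_n)$. The map $\theta\mapsto DF_\theta$ is continuous with values in $C^2$. By Lemma \ref{step}(b) with $r=2$, $Z_n^{(1)}$ differs from the field \eqref{mart} with $m=1$ by a term that tends to zero uniformly on compact sets. Hence $Z_n^{(1)}$ is asymptotically equicontinuous. For fixed $\theta$, Lemma \ref{step}(c) and the orthogonality of martingale differences give
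\begin{align}\label{Z1}
Z^{(1)}_{n,j}(\theta)-\Delta_n^{-1/2}\sum_i\xi_i(A_j(\cdot,\theta))\to0\quad\text{in }L^2.
\end{align}
Lemma \ref{cclt}, applied to linear combinations, yields $Z_n^{(1)}(\theta)\cto MN(0,\Gamma(\theta))$. Lemma \ref{subst} gives the first assertion.

In the same way, $\Delta_n^{-1/2}D(\tilde\ell_n-\ell_n)$ is asymptotically equicontinuous and satisfies \eqref{Z1} with $M_j-A_j$ in place of $A_j$. The vectors $\Delta_n^{-1/2}(\xi_i(A_j),\xi_i(M_j-A_j))_{j\le d}$ have fourth moments $O(\Delta_n^2)$. By \eqref{iso}, polarization and $\ip{A_j}{M_l-A_l}=0$, Theorem \ref{jacod} applies to them with limit covariance $\diag(\Gamma(\theta),\Sigma(\theta)-\Gamma(\theta))$. Lemma \ref{subst} gives the second assertion.

Now assume (B3), and let $\mathcal A$ be the generator of $X$. For $v\in C^2$, integration by parts and It\^o's formula give
\begin{align}\label{trap}
q_i(v)=\int_{t_{i-1}}^{t_i}(s-\bar t_i)\ip{(\nu^T\nabla v)(X_s)}{dW_s}+\int_{t_{i-1}}^{t_i}(s-\bar t_i)\mathcal Av(X_s)\,ds.
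\end{align}
Hence $\norm{q_i(v)}_p\le C\Delta_n^{3/2}\norm v_{C^2}$ and $\norm{\sum_iq_i(v)}_p\le C\Delta_n\norm v_{C^2}$. Write $q_i(\theta)$ for the vector with components $q_i(\partial_jV(\cdot,\theta))$, and put $Z_n^{(2)}(\theta)=\Delta_n^{-1}\sum_iq_i(\theta)$. The map $\theta\mapsto DV(\cdot,\theta)$ is locally Lipschitz with values in $C^2$. So both $(Z_n^{(2)})$ and the array $(\Delta_n^{-3/2}q_i(\cdot))$ satisfy (L).

In the last integral of \eqref{trap} we may subtract $\mathcal Av(X_{i-1})$ from $\mathcal Av(X_s)$, because $s-\bar t_i$ integrates to zero. Continuity, bounded convergence and It\^o's isometry then give
\begin{align}\label{Z2}
Z^{(2)}_{n,j}(\theta)-\Delta_n^{-1}\sum_i\zeta_i(h_j(\cdot,\theta))\to0\quad\text{in }L^2.
\end{align}
From \eqref{Z1}, \eqref{Z2} and Lemmas \ref{cclt} and \ref{subst} we obtain
\[
\bigl(Z_n^{(1)}(\hat\theta),\Pi Z_n^{(2)}(\hat\theta)\bigr)\cto MN\bigl(0,\diag(\Gamma,\Pi\Lambda\Pi)\bigr).
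\]

It remains to show that $\Delta_n^{-1}\Pi\varepsilon_n-\Pi Z_n^{(2)}(\hat\theta)\overset{\PP}{\to}0$. The vector fields that are polynomials of degree at most three in $x-X_{i-1}$ form a finite-dimensional space. Choose a nonrandom basis of it that contains a basis of the subspace of gradients, and define $w_i$ on the space pathwise by linearity. By It\^o's formula, $w_i$ vanishes a.s.\ on each gradient in the basis. So, outside one null set, it vanishes on all gradients in the space. Write $r_i(\theta)$ for the vector with components $r_i(g_j(\cdot,\theta))$. By continuity, a.s.\ for all $\theta$,
\begin{align}\label{split}
\tilde e_i(\partial_jF_\theta)=w_i\bigl(g_j(\cdot,\theta)^{[i]}\bigr)+q_i(\theta)_j+r_i(\theta)_j.
\end{align}
The map $\theta\mapsto g_j(\cdot,\theta)$ is locally Lipschitz with values in $C^3$. Lemmas \ref{step}(d) and \ref{kolm} therefore give
\begin{align}\label{rem}
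\max_i\bigl\lVert\sup_K|r_i(\theta)|\bigr\rVert_p=o(\Delta_n^2),\qquad p<\infty.
\end{align}

Fix a path outside the null sets above and that of Lemma \ref{rough}. Let $u\in\ker\Gamma$ and $g=\sum_ju_jg_j(\cdot,\hat\theta)$. Then
\[
0=\ip{\Gamma u}{u}=\frac18\int_0^T\bigl|\nu^T(\nabla g-(\nabla g)^T)\nu\bigr|^2(X_s)\,ds.
\]
So the $C^2$ function $\nabla g-(\nabla g)^T$ vanishes along the path. By two applications of Lemma \ref{rough}, so do its first and second derivatives. Its quadratic Taylor polynomial at $X_{i-1}$ is $\nabla g^{[i]}-(\nabla g^{[i]})^T$, which is therefore zero. Thus $g^{[i]}$ is a gradient and $w_i(g^{[i]})=0$. By \eqref{split},
\[
\Pi\varepsilon_n=\Delta_n\Pi Z_n^{(2)}(\hat\theta)+\Pi\sum_ir_i(\hat\theta).
\]
The last term is $o_\PP(\Delta_n)$ by \eqref{rem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{unif} and \ref{argmax}, on $\Omega_0$ we have
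\begin{align*}
\tilde\theta_n-\hat\theta&=(H^{-1}+o_\PP(1))\,\varepsilon_n,\\
\overline\theta_n-\hat\theta&=(H^{-1}+o_\PP(1))\bigl(\varepsilon_n+D\tilde\ell_n(\hat\theta)-D\ell_n(\hat\theta)\bigr).
\end{align*}
Apply Theorem \ref{score}, noting that $\Pi=I$ on $\Omega_1$. Multiplication by the random matrices $\one_{\Omega_0}H^{-1}$ and $\one_{\Omega_1}H^{-1}$ is allowed by Lemma \ref{subst}, used for fields that are constant in $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Here we work in the original model, where Theorem \ref{main} now holds. Part (i) follows from Lemma \ref{conv} with
\[
Z_n=\one_{\Omega_*}\gamma_n^{-1}(\tilde\theta_n-\hat\theta),\qquad\beta_n=\gamma_n^{-1}(\vartheta_n-\tilde\theta_n).
\]
For (ii), choose increasing integers $n_m$ with $n_m/m\to\infty$ so slowly that still $\vartheta_m-\hat\theta=o_\PP(\gamma_{n_m})$ on $B$. For $n=n_m$, add the $m$ adaptive observations to $\mathcal G_n$ and use the estimator $\vartheta_m$. For all other $n$, use $\mathcal G_n$ and $\tilde\theta_n$. The resulting sequence of $\sigma$-algebras is admissible. Part (i) with $L(z)=\min(1,|z|)$ gives $\E[\one_BL(\sqrt\Xi Z)]=0$.
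\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We first treat a truncated model. Let $\E^n$ denote integration with respect to a regular conditional law of the path given $\mathcal G_n$. Put
\[
R_i(\theta)=\tilde e_i(F_\theta-F_{\theta_0}),\qquad\Psi_n(\theta)=\sum_i\log\E^ne^{R_i(\theta)}.
\]
The ratio $(p_\theta/p_{\theta_0})(\Delta_n,X_{i-1},X_i)$ is the conditional expectation, given the endpoints, of the Girsanov density over $[t_{i-1},t_i]$. By the Markov property we may condition on $\mathcal G_n$ instead. Taking out the $\mathcal G_n$-measurable factor, we get, a.s.\ for each $\theta$,
\begin{align}\label{girs}
\ell_n^*(\theta)=\tilde\ell_n(\theta)+\Psi_n(\theta)+c_n,
\end{align}
where the random variable $c_n$ does not depend on $\theta$. We claim that
\begin{align}\label{claim}
\norm{\Psi_n}_{C^2(K)}\overset{\PP}{\to}0,\qquad D\Psi_n(\hat\theta)=o_\PP(\gamma_n)\ \text{ on }\Omega_*.
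\end{align}

Let $K'\subset\Theta$ be a compact neighbourhood of $K$, and put
\[
\rho_i=\norm{R_i}_{C^2(K')},\qquad\kappa_i=\sup_{K'}e^{|R_i|}.
\]
By Lemmas \ref{step}(a) and \ref{kolm}, $\norm{\rho_i}_p=O(\Delta_n)$. For fixed $\theta$, $R_i(\theta)$ is an It\^o integral with bounded integrand plus a term bounded by $C(1+|\delta_i|)$. So its exponential moments are bounded, locally uniformly in $\theta$. By H\"older's inequality the fields $e^{\pm R_i}$ satisfy (L), and $\norm{\kappa_i}_p=O(1)$. These bounds justify differentiation under $\E^n$. With $\lambda_i=e^{R_i}/\E^ne^{R_i}$,
\begin{align*}
D\Psi_n&=\sum_i\E^n[\lambda_iDR_i],\\
D^2\Psi_n&=\sum_i\Bigl(\E^n[\lambda_i(D^2R_i+DR_iDR_i^T)]-\E^n[\lambda_iDR_i]\,\E^n[\lambda_iDR_i]^T\Bigr).
\end{align*}
Jensen's inequality gives $0\le\log\E^ne^{R_i}-\E^nR_i\le\E^n[\rho_i^2\kappa_i]$ and
\[
\sup_K|\lambda_i-1|\le b_i:=\E^n[\kappa_i]\bigl(\rho_i\kappa_i+\E^n[\rho_i\kappa_i]\bigr),\qquad\norm{b_i}_p=O(\Delta_n).
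\]
Consequently
\begin{align}\label{cum}
\Bigl\lVert\Psi_n-\E^n\sum_iR_i\Bigr\rVert_{C^2(K)}=O_\PP(n\Delta_n^2)=O_\PP(\Delta_n).
\end{align}
Together with \eqref{L1}, this proves the first part of \eqref{claim}.

Conditional expectation preserves (L). By \eqref{Z1}, \eqref{Z2} and Lemma \ref{cclt}, the fields $\E^nZ_n^{(1)}$ and, under (B3), $\E^nZ_n^{(2)}$ tend to zero in probability at each $\theta$. By Lemma \ref{kolm}, applied to the conditional expectations of \eqref{mart} and of $Z_n^{(2)}$, they do so uniformly on $K$. So \eqref{cum} gives $\sup_K|D\Psi_n|=o_\PP(\sqrt{\Delta_n})$.

Now assume (B3) and fix an outcome in $\Omega_1$. The proof of Theorem \ref{score} shows that, for the observed values of $\hat\theta$ and $X_{i-1}$, all the polynomials $g_j(\cdot,\hat\theta)^{[i]}$ are gradients. Under the conditional law, $X_{i-1}$ keeps its observed value, and \eqref{split} holds for all $\theta$ for almost every path. Hence, at the observed value of $\hat\theta$, we may replace $DR_i$ by $q_i+r_i$ under $\E^n$. This gives
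\[
|D\Psi_n(\hat\theta)|\le\Delta_n\sup_K|\E^nZ_n^{(2)}|+\sum_i\E^n\Bigl[b_i\sup_K|q_i|+(1+b_i)\sup_K|r_i|\Bigr].
\]
By \eqref{rem}, the sum has expectation $O(n\Delta_n^{5/2})+o(n\Delta_n^2)=o(\Delta_n)$. This completes the proof of \eqref{claim}.

We return to the original model and restore the primes on the truncated one. The two densities are compared by the classical decomposition at successive crossings. Take open sets $O_0\Subset O_1\Subset O$ with $x_0\in O_0$. Let $x\in O_0$, let $J\subseteq O_0$ be a Borel set of Lebesgue measure $|J|$, and let $\theta\in K$. For either diffusion started at $x$, let $\tau_1$ be the exit time from $O$. Let $\sigma_j$ be the first visit to the closure of $O_1$ after $\tau_j$, and $\tau_{j+1}$ the first exit from $O$ after $\sigma_j$.

The two diffusions have the same law until they leave $O$. For small $t$, the probability of leaving $O$ by time $t$ from a point in the closure of $O_1$ is at most $1/2$, uniformly in $\theta\in K$. So $\sigma_j<t$ has probability at most $2^{-j}$. If $X_t\in J$ and $\tau_1\le t$, then $\sigma_j<t<\tau_{j+1}$ for some $j\geq1$. The strong Markov property and Theorem \ref{heat}(i) bound the probability of this event, for either diffusion, by
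\[
\sum_{j\ge1}2^{-j}\sup_{z\in\partial O_1,\ s\le t}\int_Jp'_\theta(s,z,y)\,dy\le Ce^{-c/t}|J|.
\]
Hence $|p_\theta-p'_\theta|(t,x,y)\le Ce^{-c/t}$ for almost every $y\in O_0$.

Since $\max_i|\delta_i|\to0$ a.s., the lower bound in Theorem \ref{heat}(i) turns this into a relative error. Namely, a.s.\ on $\Omega_{O_0}$ and for all large $n$,
\[
\max_i\bigl|\log(p_\theta/p'_\theta)(\Delta_n,X_{i-1},X_i)\bigr|\le Ce^{-c/(2\Delta_n)}
\]
for all $\theta$ in a countable dense subset of $K$. By \eqref{girs} and continuity in $\theta$, on the same event,
\[
\sup_K|\ell_n^*-\tilde\ell_n-\Psi_n'-c_n'|\le Cne^{-c/(2\Delta_n)}.
\]
So $\theta_n^*$ maximizes $\tilde\ell_n+\Psi_n'$ up to an exponentially small error. Lemma \ref{argmax} and \eqref{claim} give
\[
\theta_n^*-\hat\theta=H^{-1}\varepsilon_n+o_\PP(\gamma_n)\quad\text{on }\Omega_*\cap\Omega_{O_0},
\]
and $\tilde\theta_n$ has the same expansion. Let $O_0$ exhaust $E$ and apply Theorem \ref{main}.
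\end{proof}

\section{Example}
We revisit the Heston model used in \cite{hlv}:
\begin{align*}
dY_t&=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t^1,\\
dU_t&=(\alpha-\beta Y_t)\,dt+\sigma_2\sqrt{Y_t}\bigl(\rho\,dW_t^1+\sqrt{1-\rho^2}\,dW_t^2\bigr).
\end{align*}
Here $\theta=(a,b,\alpha,\beta)$ with $a>\sigma_1^2/2$, while $\sigma_1,\sigma_2>0$ and $|\rho|<1$ are known. On $E=(0,\infty)\times\R$ we have $S=yS_0$ with a constant positive definite matrix $S_0$, so (B1--3) hold.

Let $\mathbf e_1,\mathbf e_2$ be the standard basis. Multiplying the score by $S_0\otimes I_2$ replaces the fields $g_j$ by $\mathbf e_1/y$, $-\mathbf e_1$, $\mathbf e_2/y$, $-\mathbf e_2$. On $\Omega_0$ the likelihood equations become
\[
N\begin{bmatrix}\hat a&\hat\alpha\\\hat b&\hat\beta\end{bmatrix}=\begin{bmatrix}\int_0^T\frac{dY_t}{Y_t}&\int_0^T\frac{dU_t}{Y_t}\\[2pt]Y_0-Y_T&U_0-U_T\end{bmatrix},\qquad N=\begin{bmatrix}\int_0^T\frac{dt}{Y_t}&-T\\-T&\int_0^TY_t\,dt\end{bmatrix}.
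\]
The polygonal AMLE solves the same system with trapezoidal sums in $N$, and with the two stochastic integrals replaced by
\[
\log\frac{Y_T}{Y_0}+\frac{\sigma_1^2}2\mathcal T_n,\qquad\sum_i(U_{t_i}-U_{t_{i-1}})\frac{\log Y_{t_i}-\log Y_{t_{i-1}}}{Y_{t_i}-Y_{t_{i-1}}}+\frac{\rho\sigma_1\sigma_2}2\mathcal T_n.
\]
Here $\mathcal T_n$ is the trapezoidal sum for $\int_0^Tdt/Y_t$.

Among the four fields only $\mathbf e_2/y$ is not a gradient. For it,
\[
|M|^2=\frac{\sigma_1^2\sigma_2^2}{y^2},\qquad|A|^2=\frac{1-\rho^2}2\cdot\frac{\sigma_1^2\sigma_2^2}{y^2}.
\]
By Theorem \ref{main}(i), the limit covariance of $\Delta_n^{-1/2}(\tilde\alpha_n-\hat\alpha,\tilde\beta_n-\hat\beta)$ is
\[
\frac{(1-\rho^2)\sigma_1^2\sigma_2^2}4\int_0^T\frac{dt}{Y_t^2}\;N^{-1}\mathbf e_1\mathbf e_1^TN^{-1}.
\]
This is $(1-\rho^2)/2$ times the covariance for the Euler AMLE. For the value $\rho=-0.8$ used in \cite{hlv}, the factor is $0.18$.

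For the other two parameters the rate itself improves. The first two rows of $S_0\otimes I_2$ lie in $\ker\Gamma$, and the corresponding equations are linear and involve only $(a,b)$. So the last assertion of Theorem \ref{score} gives, on $\Omega_0$,
\[
\frac1{\Delta_n}\begin{bmatrix}\tilde a_n-\hat a\\\tilde b_n-\hat b\end{bmatrix}\cto MN\Bigl(0,\frac{\sigma_1^2}{12}N^{-1}\int_0^TY_t\,\eta_t\eta_t^T\,dt\;N^{-1}\Bigr),
\]
where $\eta_t=\bigl(-(\hat a-\sigma_1^2/2)Y_t^{-2},\ \hat b\bigr)^T$. The Euler AMLE of $(a,b)$ has an error of exact order $\sqrt{\Delta_n}$. By Lemma \ref{conv}, both of the new limits are optimal.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{subst}]
If $(P,\vartheta)$ takes finitely many values, multiply $U$ in \eqref{cond} by the indicator of each level set and add. In general, choose finitely valued $(P_m,\vartheta_m)\to(P,\vartheta)$ a.s. Equicontinuity and tightness at each point show that $Z_n$ is bounded in probability, uniformly on compact sets. Hence, for every $\epsilon>0$,
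\[
\lim_m\limsup_n\PP\bigl(|PZ_n(\vartheta)-P_mZ_n(\vartheta_m)|>\epsilon\bigr)=0.
\]
Also $P_m\Xi(\vartheta_m)P_m^T\to P\Xi(\vartheta)P^T$ a.s. Let $n\to\infty$ and then $m\to\infty$ in \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conv}]
Let $Q_n$ be the conditional law of $Z_n$ given $\mathcal H_n$. By \eqref{cond} and \eqref{dense}, its characteristic function tends to $e^{-\frac12\ip{\Xi u}u}$ in $L^1$ for each $u$. By Fubini's theorem, every subsequence has a further one along which, a.s., this convergence holds for almost every $u$. That suffices for L\'evy's continuity theorem. So the bounded Lipschitz distance between $Q_n$ and $N(0,\Xi)$ tends to zero in probability.

Put $U_n=\E[\one_B|\mathcal H_n]$. Translation preserves the bounded Lipschitz norm, so
\[
\E[U_nL(Z_n+\beta_n)]=\E\Bigl[U_n\int L(z+\beta_n)\,Q_n(dz)\Bigr]=\E[U_nL(\sqrt\Xi Z+\beta_n)]+o(1).
\]
Now \eqref{dense} gives (i).

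Anderson's inequality \cite{and} states that a shift cannot increase the centered Gaussian measure of a symmetric convex set. Together with (i), it proves (ii) for bounded Lipschitz bowl-shaped $L$. A general bowl-shaped $L$ is the increasing limit of the bounded Lipschitz bowl-shaped functions
\[
z\mapsto\min\bigl(m,\inf_y\max(L(y),m|z-y|)\bigr),
\]
so (ii) follows by monotone convergence.

In (iii), sufficiency is clear. For necessity, use (i) with $L(z)=e^{-|z|^2/2}$ to get
\[
\E\Bigl[\one_B\det(I+\Xi)^{-1/2}\bigl(1-e^{-\frac12\ip{(I+\Xi)^{-1}\beta_n}{\beta_n}}\bigr)\Bigr]\to0.
\]
This forces $\one_B\beta_n\overset{\PP}{\to}0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{argmax}]
On $\Omega_0$ there are a random $\kappa>0$ and a random ball in $K$, centered at $\hat\theta$, on which $D^2\ell\le-2\kappa I$. By uniform convergence and the uniqueness of $\hat\theta$, both $\vartheta_n$ and an exact maximizer $\vartheta_n^0$ of $\mathcal L_n$ converge to $\hat\theta$ in probability. Except on events of vanishing probability, both lie inside the ball, and $D^2\mathcal L_n\le-\kappa I$ there. Then $\vartheta_n^0$ is the only critical point in the ball, and $\frac\kappa2|\vartheta_n-\vartheta_n^0|^2\le\eta_n$. Since $D\ell(\hat\theta)=0$,
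\[
\int_0^1D^2\mathcal L_n\bigl(\hat\theta+z(\vartheta_n^0-\hat\theta)\bigr)dz\;(\vartheta_n^0-\hat\theta)=D\ell(\hat\theta)-D\mathcal L_n(\hat\theta).
\]
The matrix on the left tends to $H$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Write $x=X_{i-1}$, $\delta=\delta_i$, $\Delta=\Delta_n$, $\overline W_s=W_s-W_{t_{i-1}}$ and $\delta^*=\sup_s|X_s-x|$, where $s\in[t_{i-1},t_i]$. The coefficients are bounded and Lipschitz. So the Burkholder--Davis--Gundy inequality gives, in every conditional $L^p$-norm and uniformly in $x$,
\begin{align}\label{m1}
\delta^*=O(\Delta^{1/2}),\qquad\sup_s|X_s-x-\nu(x)\overline W_s|=O(\Delta).
\end{align}
Moreover,
\begin{align}\label{m2}
&\E_{i-1}[X_s-x]=O(\Delta),\qquad\E_{i-1}[\delta\delta^T]=\Delta S(x)+O(\Delta^2),\notag\\
&\E_{i-1}[\delta^{\otimes3}]=O(\Delta^2).
\end{align}
The first relation is immediate. For the second, It\^o's formula expresses the left side as the time integral of
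\[
\E_{i-1}\bigl[S(X_s)+\mu_0(X_s)(X_s-x)^T+(X_s-x)\mu_0(X_s)^T\bigr]=S(x)+O(\Delta).
\]
The third follows from \eqref{m1}, since centered Gaussian third moments vanish.

We have
\begin{align}\label{eul}
e_i(F)=\int_{t_{i-1}}^{t_i}\ip{g(X_s)-g(x)}{\nu(X_s)\,dW_s}+\int_{t_{i-1}}^{t_i}\psi_x(X_s)\,ds,
\end{align}
where $\psi_x=\ip{g-g(x)}{\mu_0}-f+f(x)$ vanishes at $x$. With $v=f+\frac12\Tr[S\nabla g]$,
\begin{align}\label{dif}
e_i(F)-\tilde e_i(F)={}&\tfrac12\bigl(\ip{\nabla g(x)\delta}{\delta}-\Delta\Tr[S\nabla g](x)\bigr)\notag\\
&+\varrho-\tfrac\Delta2\bigl(v(x+\delta)-v(x)\bigr),
\end{align}
where $\varrho=\int_0^1\ip{g(x+z\delta)-g(x)-z\nabla g(x)\delta}{\delta}\,dz$. Part (a) follows from these two formulas and \eqref{m1}.

For (b), the conditional mean of \eqref{eul} is $O(\Delta^{3/2})$ if $r=1$. If $r=2$ it is $O(\Delta^2)$, by Taylor's formula and \eqref{m2}. The first term of \eqref{dif} has conditional mean $O(\Delta^2)$. The derivatives $\nabla^rg$ and $\nabla^{r-1}v$ have a bounded modulus of continuity $\omega$ common to the compact family. By \eqref{m1} and the Cauchy--Schwarz inequality, $\E_{i-1}[\omega(|\delta|)|\delta|^m]=o(\Delta^{m/2})$ uniformly. If $r=1$, the second line of \eqref{dif} is bounded by $C\omega(|\delta|)(|\delta|^2+\Delta)$. If $r=2$, it equals a cubic form in $\delta$, plus $\Delta$ times a linear form in $\delta$, plus a remainder bounded by $C\omega(|\delta|)(|\delta|^3+\Delta|\delta|)$. The coefficients of the two forms are bounded functions of $x$, so these terms have conditional mean $O(\Delta^2)$ by \eqref{m2}. This proves (b).

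For (c), replace $g(X_s)-g(x)$ by $\nabla g(x)\nu(x)\overline W_s$ and $\nu(X_s)$ by $\nu(x)$ in \eqref{eul}. By \eqref{m1}, $e_i(F)=\xi_i(M)+O(\Delta^{3/2})$ in $L^2$. Up to the same error, \eqref{dif} equals
\[
\tfrac12\bigl(\ip{M(x)\overline W_{t_i}}{\overline W_{t_i}}-\Delta\Tr M(x)\bigr)=\xi_i\bigl(\tfrac12(M+M^T)\bigr),
\]
by It\^o's formula. Subtracting gives the claim for $\tilde e_i$.

For (d), let $\omega\le C\norm g_{C^3}$ be the modulus of continuity of $\nabla^3g$. For $m=0,1$,
\[
|\nabla^m(g-g^{[i]})(y)|\le C\omega(|y-x|)\,|y-x|^{3-m}.
\]
Estimating the three terms of $w_i$ by \eqref{m1} gives $\norm{r_i(g)}_p\le C\Delta^2\norm{\omega(\delta^*)}_{2p}$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cclt}]
Let $\pi_i$ be the restriction of $X$ to $[t_{i-1},t_i]$. Since $dW=\nu^{-1}(X)(dX-\mu_0(X)\,dt)$, the variable $\chi_i$ is a function of $\pi_i$. By the Markov property, the pieces $\pi_i$ are conditionally independent given $\mathcal G_n$, and
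\[
a_i:=\E[\chi_i|\mathcal G_n]=\E[\chi_i|X_{i-1},X_i],\qquad\E_{i-1}a_i=0.
\]
Write $\Delta=\Delta_n$, and note that $\norm{\chi_i}_p=O(\Delta^{1/2})$.

\emph{Step 1: conditional means.} We show that $\max_i\E a_i^2=o(\Delta)$. It suffices to consider $i=1$, uniformly in the starting point $x$. Put $B_s=\Delta^{-1/2}W_{s\Delta}$ and
\[
\Phi_s=\int_0^s\ip{A(x)B_z+(z-\tfrac12)h(x)}{dB_z},
\]
so that $\chi_1=\Delta^{1/2}\Phi_1$. As $\Tr A=0$, this is also a Stratonovich integral. The Brownian motion $(B_1-B_{1-s})$ has the same endpoint as $B$. Substituting it for $B$ changes the sign of $\Phi_1$, because $\ip{AB_1}{B_1}=0$. Hence $\E[\Phi_1|B_1]=0$.

Let $\overline X_t=x+\nu(x)W_t$, let $\psi$ be Borel with $|\psi|\le1$, and let $t=(1-\epsilon)\Delta$ with $0<\epsilon<1$. Since $\E[\Phi_1\psi(\overline X_\Delta)]=0$,
\[
|\E[\Phi_1\psi(X_\Delta)]|\le2\norm{\Phi_1-\Phi_{1-\epsilon}}_2+\norm{\Phi_{1-\epsilon}}_2\,\bigl\lVert\E[\psi(X_\Delta)-\psi(\overline X_\Delta)|\mathcal F_t]\bigr\rVert_2.
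\]
By Theorem \ref{heat}(ii), the law of $X_\Delta$ given $\mathcal F_t$ is within $C\Delta^{1/3}$ of $N(X_t,\epsilon\Delta S(X_t))$ in total variation. The law of $\overline X_\Delta$ given $\mathcal F_t$ is $N(\overline X_t,\epsilon\Delta S(x))$. By Pinsker's inequality, these two normal laws are at distance at most
\[
C\bigl(|X_t-x|+(\epsilon\Delta)^{-1/2}|X_t-\overline X_t|\bigr).
\]
With \eqref{m1} we obtain
\[
|\E[\Phi_1\psi(X_\Delta)]|\le C\bigl(\epsilon^{1/2}+\Delta^{1/3}+(\Delta/\epsilon)^{1/2}\bigr).
\]
Take $\epsilon=\Delta^{1/2}$ and the supremum over $\psi$. Then $\norm{\E[\Phi_1|X_\Delta]}_1=O(\Delta^{1/4})$. The $L^4$-norm is bounded, so the $L^2$-norm tends to zero uniformly in $x$, as required. The $a_i$ are martingale differences, and therefore
\[
\E\Bigl(\sum_ia_i\Bigr)^2=\sum_i\E a_i^2\to0.
\]

\emph{Step 2: conditional variances.} Put $\overline\chi_i=\chi_i-a_i$ and $s_i^2=\E[\overline\chi_i^2|\mathcal G_n]$. By \eqref{iso}, $\sum_i\E_{i-1}\chi_i^2$ is a $\mathcal G_n$-measurable Riemann sum that converges boundedly to $\sigma^2$. The martingale sum $\sum_i(\chi_i^2-\E_{i-1}\chi_i^2)$ is $O(\Delta^{1/2})$ in $L^2$. Conditioning on $\mathcal G_n$ and using Step 1, we get $\sum_is_i^2\to\sigma^2$ in $L^1$.

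\emph{Step 3: the extra observations.} Fix an admissible $(\mathcal H_n)$. Let $J$ be the set of indices $i$ such that $(t_{i-1},t_i]$ contains one of $\tau_1,\dots,\tau_{m_n}$. Before its first request in interval $j$, the sampling rule reads nothing from $\pi_j$ beyond the grid values. So the event $\{j\in J\}$ is determined by $\mathcal G_n$ and $(\pi_l)_{l\ne j}$. The same is true of the event that $i,j\in J$ and interval $i$ is visited before interval $j$. Given $\mathcal G_n$ and $(\pi_l)_{l\ne j}$, the variable $\overline\chi_j$ has mean zero and variance $s_j^2$. Hence the mixed terms vanish, and
\[
\E\Bigl(\sum_{i\in J}\overline\chi_i\Bigr)^2=\E\sum_{i\in J}s_i^2\le\Bigl(m_n\sum_i\E s_i^4\Bigr)^{1/2}\le C\sqrt{m_n/n}\to0.
\]

\emph{Step 4: conclusion.} Let $u\in\R$ and $\varphi_i=\E[e^{\mathrm iu\overline\chi_i}|\mathcal G_n]$. Let $\eta$ be $\mathcal H_n$-measurable with $|\eta|\le1$. For a fixed index set $J_0$, the variable $\eta\one_{\{J=J_0\}}$ is determined by $\mathcal G_n$ and $(\pi_i)_{i\in J_0}$. Using conditional independence and summing over $J_0$, we get
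\[
\E\Bigl[\eta\exp\Bigl(\mathrm iu\sum_{i\notin J}\overline\chi_i\Bigr)\Bigr]=\E\Bigl[\eta\prod_{i\notin J}\varphi_i\Bigr].
\]
Taylor's formula gives $|\varphi_i-e^{-u^2s_i^2/2}|\le C|u|^3\E[|\overline\chi_i|^3|\mathcal G_n]$. The sum of these bounds has expectation $O(\Delta^{1/2})$. By Steps 2 and 3, the product tends to $e^{-u^2\sigma^2/2}$ in $L^1$. By Steps 1 and 3, $\sum_i\chi_i-\sum_{i\notin J}\overline\chi_i\to0$ in $L^2$. None of the errors depends on $\eta$, so \eqref{cond} holds with $U=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rough}]
For the diffusion started at $x$, $\sqrt m(X_{1/m}-x)$ converges in law to $N(0,S(x))$. So this sequence visits a given open ball infinitely often with positive probability. By Blumenthal's zero--one law, that probability is one. Using countably many balls and the Markov property, we find that a.s., for every rational $t\in[0,T)$, each $z\in\R^k$ is a limit point of $\sqrt m(X_{t+1/m}-X_t)$.

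Fix such a path, and let $\psi\in C^1$ vanish along it. Along a subsequence with limit $z$,
\[
0=\sqrt m\bigl(\psi(X_{t+1/m})-\psi(X_t)\bigr)\to\ip{\nabla\psi(X_t)}z.
\]
Thus $\nabla\psi(X_t)=0$ at rational times, and by continuity at all times.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alt} R. Altmeyer, Central limit theorems for discretized occupation time functionals, arXiv:1909.00474.
\bibitem{and} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{bis} J. P. N. Bishwal, \emph{Parameter Estimation in Stochastic Differential Equations}, Lecture Notes in Math. 1923, Springer, 2008.
\bibitem{bpp} P. Bras, G. Pag\`es and F. Panloup, Total variation distance between two diffusions in small time with unbounded drift: application to the Euler--Maruyama scheme, \emph{Electron. J. Probab.} 27 (2022); arXiv:2111.09605.
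\bibitem{cg} F. Castell and J. Gaines, The ordinary differential equation approach to asymptotically efficient schemes for solution of stochastic differential equations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996), 231--250.
\bibitem{clark} J. M. C. Clark, An efficient approximation scheme for a class of stochastic differential equations, Lecture Notes in Control and Inform. Sci. 42, Springer, 1982, 69--78.
\bibitem{cc} J. M. C. Clark and R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, Lecture Notes in Control and Inform. Sci. 25, Springer, 1980, 162--171.
\bibitem{dcfz} D. Dacunha-Castelle and D. Florens-Zmirou, Estimation of the coefficients of a diffusion from discrete observations, \emph{Stochastics} 19 (1986), 263--284.
\bibitem{dfm} J. Diehl, P. Friz and H. Mai, Pathwise stability of likelihood estimators for diffusions via rough paths, \emph{Ann. Appl. Probab.} 26 (2016); arXiv:1311.1061.
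\bibitem{fs} P. Friz and A. Shekhar, Doob--Meyer for rough paths, \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 8 (2013), 73--84.
\bibitem{huz} M. Huzak, Estimating a class of diffusions from discrete observations via approximate maximum likelihood method, \emph{Statistics} 52 (2018); arXiv:1607.06699.
\bibitem{hlv} M. Huzak, S. Lubura Strunjak and A. Vlahek \v Strok, An approximate maximum likelihood estimator of drift parameters in a multidimensional diffusion model, \emph{Glas. Mat.} 59 (2024), 213--258; arXiv:2307.09199.
\bibitem{jac} J. Jacod, On continuous conditional Gaussian martingales and stable convergence in law, \emph{S\'eminaire de Probabilit\'es XXXI}, Lecture Notes in Math. 1655, Springer, 1997, 232--246.
\bibitem{kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{lh} S. Lubura Strunjak and M. Huzak, Local asymptotic mixed normality of approximate maximum likelihood estimator of drift parameters in diffusion model, \emph{Glas. Mat.} 52 (2017).
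\bibitem{mpz} S. Menozzi, A. Pesce and X. Zhang, Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift, \emph{J. Differential Equations} 272 (2021); arXiv:2006.07158.
\bibitem{mb} M. N. Mishra and J. P. N. Bishwal, Approximate maximum likelihood estimation for diffusion processes from discrete observations, \emph{Stochastics Stochastics Rep.} 52 (1995), 1--13.
\bibitem{mpr} M. N. Mishra and B. L. S. Prakasa Rao, Approximation of maximum likelihood estimator for diffusion processes from discrete observations, \emph{Stochastic Anal. Appl.} 20 (2002), 1309--1329.
\bibitem{ngu} D. Nguyen, Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling, arXiv:2611.22675.
\end{thebibliography}

\end{document}
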